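# How far a dependence between events can travel: a sharp $(\log n)^{-1/4}$ law for layered Causal Event Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that Poisson events of type $A$ influence events of type $B$ through $n$ layers of causal mechanisms. We measure their dependence by how much one $A$ event changes the distribution of the interval to the next $B$, starting the interval at the best possible lag. We assume that the mechanisms have bounded range in time, that their delay densities have bounded Fisher information, and that each layer has a bounded mean rate of caused events. We prove that the dependence is then $O((\log n)^{-1/4})$, for any number of event types and any rule for combining joint causes. If the range is a large enough constant multiple of the delay jitter, this order is attained by a model with polynomially many types, even when every mechanism fails with a fixed probability. Without joint causes the dependence decays at least polynomially. If a mechanism may combine causes from two layers, it need not decay at all.

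## 1 Introduction

We consider a sequence of timestamped events in which type $A$ is an indirect cause of type $B$. Each mechanism between them adds a random delay and may fail to produce its effect. The question is how much dependence between $A$ and $B$ can remain after $n$ causal steps.

Lemeire, Meganck, Zimmermann and Dhollander [1] introduced the Causal Event Model (CEM) for such data. They detect dependence from the interval between an $A$ event and the next $B$ event. Their theorems concern the presence of a dependence, and their experiments show that it weakens with causal distance. In one setting, 56 episodes suffice for a direct cause and 303 are needed for a cause two steps away.

Part of the loss is easy to repair. If the effect comes late, one can wait for a suitable lag before measuring the interval. The accumulated randomness of the delays is harder to undo, and along a simple chain it grows like $\sqrt n$. A CEM, however, also allows joint causes, whose relative timing determines the delay of the effect. Events can therefore correct each other's timing.

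We determine the limit of such correction in layered models with bounded range, Fisher information and event rate. The dependence is at most of order
$$(\log n)^{-1/4}$$
at every lag (Theorem 1). Replacing the interval by any other bounded statistic of a fixed-length window of the last layer does not help. When the range is large compared with the jitter, the order is attained, also with unreliable mechanisms (Theorem 2).

The exponent has two sources. The timing of the last layer is unavoidably blurred over a length of order $\sqrt{\log n}$. A single event among that many changes a majority vote with probability of order $(\log n)^{-1/4}$.

Section 2 specifies the model and Section 3 the measure of dependence. Section 4 proves the upper bound and examines the roles of joint causes and of layering. Section 5 gives the matching construction.

## 2 Layered Causal Event Model

There are finitely many event types, divided into consecutive *layers* $k_0,\dots,n$ with $k_0\le 0$. The spontaneous events of the types are independent stationary Poisson processes on $\mathbb R$, possibly of rate zero.

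A mechanism has an effect type in some layer $k$, a first cause in layer $k-1$, and possibly further causes in layer $k-1$. Every event of the first cause opens a *trial*. The *context* of the trial gives, for each further cause, the age of its latest earlier event. A trial opened at time $t$ produces at most one effect, at time $t+s$, according to a measurable sub-probability density $f(s\mid\text{context})$. The trials are independent given the earlier layers. This is the parameterization of [1], with the time differences between joint causes taken to their latest occurrences. Generating the layers in order gives a stationary event sequence.

**Definition 1.** *The class $\mathcal M_n(\lambda,r,w,J)$ consists of the layered models with a type $A$ in layer $0$, which has no causes and has rate $\lambda>0$, and a type $B$ in layer $n$, such that:*

- *(range) delays lie in $[0,w]$, and all ages above $w$ are treated alike;*
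- *(jitter) every delay density $f$ is absolutely continuous on $\mathbb R$ and satisfies $\int f'^2/f\le J\int f$;*
- *(rate) the caused events of each layer have total mean rate at most $r$.*

The number of types is unrestricted, and no smoothness in the context is required. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the model within the class.

### 2.1 Related work

Evans and Schulman [2] bound the decay of information with depth in noisy circuits. Makur, Mossel and Polyanskiy [3] study this decay on two-dimensional grids. The closest result in form is that of Polyanskiy and Wu [4], who prove logarithmic decay along a chain of Gaussian relays of fixed dimension and bounded power. These results do not cover our layers, which are infinite sequences over arbitrarily large alphabets. Recent work on unmatched samples [5, 6] and on Hawkes networks [7] concerns detecting or estimating direct links. We know of no earlier bound on the decay with depth in a CEM with joint causes.

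The upper bound adapts the idea behind the Mermin–Wagner theorem [8, 9], in which a shift is spread over many scales at small cost. The same logarithm appears in clock synchronization, where Karp et al. [10] express the optimal variance in a linear model as an effective resistance. In our setting the mechanisms are nonlinear and decide for themselves where events occur.

The construction uses von Neumann's bundles of redundant signals [11]. It also uses the averaging of pulse times, as in synfire chains [12] and cooperative synchronization [13], and averaging by dimension exchange [14]. The difficulty is to combine them at a bounded event rate.

## 3 Strength of a dependence

### 3.1 Interval to first occurrence after a lag

Let $\triangle^1t_B(\ell)$ be the interval from time $\ell$ to the next $B$ event. Since $A$ is Poisson, conditioning on an $A$ event at time $a$ amounts to adding one there. We define
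$$\operatorname{dep}(A,B)=\sup_{\ell\in\mathbb R,\;x>0}\Big|P\big(\triangle^1t_B(\ell)\le x\mid A\text{ at }0\big)-P\big(\triangle^1t_B(\ell)\le x\big)\Big|.$$
For $\ell=0$, the supremum over $x$ is the Kolmogorov–Smirnov distance between the two distributions that define marginal independence in [1].

### 3.2 Influence of one event

Let $H$ be a function of the event sequence with values in $[0,1]$. Write $H^\theta$ for its value after $\theta$ is subtracted from all timestamps. Let $\mathcal F_k$ be generated by the layers up to $k$, and put
$$\varphi(a)=E[H\mid A\text{ at }a]-EH,\qquad u(\theta)=\big\|E[H^\theta-H\mid\mathcal F_0]\big\|_2\le1 .$$

**Lemma 1.** *Let $\theta_0>0$ and $\theta_j=2^j\theta_0$. For almost every $a$, and at every continuity point of $\varphi$,*
$$|\varphi(a)|\le\frac1{2\sqrt\lambda}\sum_{j\in\mathbb Z}\frac{u(\theta_j)}{\sqrt{\theta_j}} .$$

*Proof.* Let $\psi$ be bounded with compact support, and let $\Psi$ be the sum of $\psi$ over the $A$ events. The Mecke formula [15] gives
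$$\operatorname{Cov}(H,\Psi)=\lambda\int\psi\varphi,\qquad \operatorname{Var}\Psi=\lambda\int\psi^2 .$$
By Cauchy–Schwarz, $\varphi\in L^2$. Since $\Psi$ is $\mathcal F_0$-measurable, the same argument applied to $H^\theta-H$ gives
$$\|\varphi(\cdot+\theta)-\varphi\|_2\le u(\theta)/\sqrt\lambda .$$

Let $\varphi_\theta(a)$ be the average of $\varphi$ over $[a,a+\theta]$. Then
$$|\varphi_{2\theta}(a)-\varphi_\theta(a)|=\frac1{2\theta}\Big|\int_a^{a+\theta}\big(\varphi(b+\theta)-\varphi(b)\big)\,db\Big|\le\frac{u(\theta)}{2\sqrt{\lambda\theta}} .$$
The average tends to $0$ as $\theta\to\infty$. At the stated points it tends to $\varphi(a)$ as $\theta\to0$. Summing over the $\theta_j$ finishes the proof. ∎

## 4 Causal distance implies weak correlation

### 4.1 Joint causes

The following lemma shows that the source cannot control the exact timing of the last layer.

**Lemma 2.** *In a model of $\mathcal M_n(\lambda,r,w,J)$, let $H\in[0,1]$ depend only on the events of layer $n$ in $(0,x]$. Then for all $\theta>0$,*
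$$u(\theta)\le\frac{\theta}{2\sqrt R},\qquad R=\sum_{j=1}^n\frac1{Jr(x+2wj)} .$$

*Proof.* By stationarity $u$ is subadditive, so we may assume $\theta\le w$. Let $X_k$ be the events of layer $k$, and let $Y_k^s=E[H^s\mid\mathcal F_k]$. By layering and time invariance, $Y_k^s=h_k(X_k-s)$ for some function $h_k$. By the range condition, $h_k$ depends only on the interval $[-2w(n-k),x]$.

Fix $1\le k\le n$ and condition on $\mathcal F_{k-1}$. For $0\le s\le\theta$, a trial with its effect in layer $k$ can affect $Y_k^s$ only if it was opened in $[-2w(n-k)-w,\;x+w]$. There are finitely many such trials. Let $Z_k$ be the sum of their success probabilities. The rate condition gives
$$J\,EZ_k\le I_k:=Jr\big(x+2w(n-k+1)\big).$$

Subtracting $s$ from the timestamps of layer $k$ preserves the law of its spontaneous events and replaces each delay density $f$ by $f(\cdot+s)$. Since $f'\in L^1$, the joint density of the trial outcomes is continuously differentiable in $s$ as an element of $L^1$. Its score is a sum of independent centred terms, equal to $f'/f$ for a success and to $0$ for a failure. The variance of the score is at most $JZ_k$. Cauchy–Schwarz now gives
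$$\Big|\frac d{ds}Y_{k-1}^s\Big|^2\le JZ_k\operatorname{Var}(Y_k^s\mid\mathcal F_{k-1}).$$

Put $z_k=E[Z_k\mid\mathcal F_0]$ and $v_k(s)=E[(Y_k^s-Y_{k-1}^s)^2\mid\mathcal F_0]$. Integrating in $s$ and conditioning on $\mathcal F_0$, we obtain for every $k$
$$|Y_0^\theta-Y_0^0|\le\int_0^\theta\sqrt{Jz_kv_k(s)}\,ds. \tag{1}$$
Martingale increments are orthogonal, so $\sum_kv_k(s)=\operatorname{Var}(H^s\mid\mathcal F_0)\le1/4$.

Average (1) with the weights $c_k=1/(RI_k)$, which sum to one. Cauchy–Schwarz in $k$ gives
$$|Y_0^\theta-Y_0^0|^2\le\frac{\theta^2}4\sum_kc_k^2Jz_k .$$
The expectation of the last sum is at most $\sum_kc_k^2I_k=1/R$. ∎

**Theorem 1.** *Consider any model in $\mathcal M_n(\lambda,r,w,J)$ with $n\ge2$.*

*(a) If $H\in[0,1]$ depends only on layer $n$ in a window of length $x$, then for almost every $a$,*
$$\big|E[H\mid A\text{ at }a]-EH\big|\le3\left(\frac{Jrw}{\lambda^2\log\big(1+\frac{2wn}{x+2w}\big)}\right)^{1/4}.$$

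*(b) $\operatorname{dep}(A,B)\le C(\log n)^{-1/4}$.*

*Proof.* (a) Take $\theta_0=2\sqrt R$. Lemma 2 gives $u(\theta_j)\le\min(2^j,1)$. By Lemma 1,
$$|\varphi|\le\frac{1}{2\sqrt{\lambda\theta_0}}\sum_{j\in\mathbb Z}2^{-|j|/2}\le2.1\,\lambda^{-1/2}R^{-1/4}.$$
Comparison with an integral gives $R\ge(2Jrw)^{-1}\log\big(1+\frac{2wn}{x+2w}\big)$, and (a) follows.

(b) Let $H$ indicate that some $B$ occurs in $(0,x]$. We must bound $|\varphi(a)|$ for all $a$ and $x$. Delays have densities, so $\varphi$ is continuous. For $x\le\sqrt n$ the claim follows from (a).

Let $x>\sqrt n$. If $H=0$ and $H^\theta=1$, then $(x,x+\theta]$ contains a $B$ event preceded by a gap longer than $x$. Such events have rate at most $1/x$. As $H$ and $H^\theta$ have the same law, $P(H\ne H^\theta)\le2\theta/x$. Together with Lemma 2 this gives
$$u(\theta)^2\le\min\big(Cx\theta^2,\;2\theta/x,\;1\big).$$
In Lemma 1, use these three bounds for $\theta_j\le x^{-2}$, for $x^{-2}<\theta_j<x$ and for $\theta_j\ge x$, respectively. The result is $|\varphi|\le C(1+\log x)/\sqrt x\le Cn^{-1/5}$. ∎

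### 4.2 Single causes

A model that comes close to this bound must use joint causes.

**Proposition 1.** *If every mechanism of a model in $\mathcal M_n(\lambda,r,w,J)$ has a single cause, then $\operatorname{dep}(A,B)\le Cn^{-1/4}$.*

*Proof.* Different spontaneous events now have independent descendants. Let $\beta$ be the probability that an $A$ event has a descendant of type $B$. Let $\rho(a)\le\beta$ be the probability that an $A$ event at $a$ has such a descendant in $(0,x]$. Then $\int\rho\ge\beta x$. With $H$ as in the proof of Theorem 1(b),
$$0\le\varphi(a)=\rho(a)P(H=0)\le\rho(a)e^{-\lambda\beta x}.$$

Stam's inequality [16] states that reciprocal Fisher information is superadditive for sums of independent variables. The total delay along a path from $A$ to $B$ thus has Fisher information at most $J/n$, so its density is at most $\sqrt{J/n}$. An $A$ event has on average at most $r/\lambda$ descendants of type $B$. Hence $\rho(a)\le Cx/\sqrt n$. Taking the geometric mean of the two bounds on $\rho$ gives
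$$\varphi(a)\le Cn^{-1/4}\sqrt{\beta x}\,e^{-\lambda\beta x}\le Cn^{-1/4}.\qquad∎$$

### 4.3 Causes from two layers

The layering assumption cannot be dropped. From here on, a *jitter* $\xi$ is an independent variable with density $\cos^2(\pi s/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$.

**Proposition 2.** *Allow further causes to lie one layer before the first cause. Then for every $n$ some model satisfies the three conditions of Definition 1 with $w=12$, $J=\pi^2$ and $r=\lambda$, and has $\operatorname{dep}(A,B)\ge8\lambda e^{-12\lambda}$.*

*Proof.* An $A$ event starts a chain if the previous $A$ is more than 12 time units old. The chain has one event in each layer $k$, at time $4k+y_k$, and ends in a $B$ event. Put $\hat e_0=0$ and
$$y_{k+1}=y_k-\hat e_k+\xi .$$
Here $\hat e_k$ is $\hat e_{k-1}+y_k-y_{k-1}$, rounded to the nearest multiple of $1/n$. The event in layer $k$ carries $\hat e_{k-1}$ in its type, and reads $y_k-y_{k-1}$ from the age of the latest event of layer $k-1$.

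By induction, $|\hat e_k-(y_k-y_0)|\le k/(2n)$ and $|y_k-y_0|\le3/2$. Delays therefore lie in $[1,7]$, and different chains stay more than 9 apart. In particular, the event that is read always belongs to the same chain.

Given an $A$ at time $0$, no $B$ occurs in $(4n+2,4n+10]$. Unconditionally, this interval contains a $B$ with probability $8\lambda e^{-12\lambda}$. ∎

## 5 A model that attains the bound

**Theorem 2.** *Fix $\lambda,r>0$ and $0\le q<1$, and suppose $Jw^2\ge(1200\pi)^2$. For all large $n$ there is a model in $\mathcal M_n(\lambda,r,w,J)$ with polynomially many types, in which every trial fails with probability at least $q$, such that*
$$\operatorname{dep}(A,B)\ge c(\log n)^{-1/4}.$$

The proof occupies this section, and constants may now also depend on $q$. Choose the time unit so that $w=1200$, which gives $J\ge\pi^2$. Put $v=120$. The *position* of an event at time $t$ in layer $k$ is $t-5vk$.

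Every trial will be either inactive or *aimed* at a position determined by its context. An aimed trial fails with probability $q$. Otherwise it produces its effect at that position plus a jitter.

### 5.1 Agents

We describe the model in terms of *agents*. An agent has a name, an integer weight $m\ge1$, a state from a finite set, and a position in each layer of its life. In each layer it sees the names, states and exact relative positions of the agents within distance $2v$. It then chooses its next state and a step in $[-v,v]$. It may also create agents, which start from its position.

Its position changes by the chosen step plus a noise term, which is the mean of $m$ jitters. In each layer it is *lost* with probability at most $e^{-m}$. All noise terms and losses are independent.

**Implementation.** An agent that intends to be at $y$ is represented by $C_qm$ *marks* aimed at $y$ and $C_qm$ *triggers* aimed at $y+3v$. The type of each of these events records its layer, name, state, role and serial number.

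The agent is lost if fewer than $m$ marks, or no triggers, are produced. By the Chernoff bound, this has probability at most $e^{-m}$ for a suitable integer $C_q$. Its position is the mean position of the $m$ produced marks with the smallest serial numbers.

A trigger acts only if no trigger with the same name has age at most 2. Thus only the earliest trigger acts. It finds its own marks at ages in $[3v-2,3v+2]$. All marks of agents within distance $2v$ have ages in $(0,w)$, so it can compute what the agent sees. A group of marks that is only partly within the age range lies outside that distance and is ignored.

The trigger then aims the marks and triggers of the next layer, with the chosen states. All delays lie in $[0,w]$. In layer $0$ it can also report whether an $A$ event occurred during the preceding time unit.

**Seeds.** All agents descend from spontaneous events in the first layer, called *seeds*. We use $n$ copies of the construction, called *colours*, which share only the types $A$ and $B$. Each colour has seed rate $\mu/n$, with $\mu$ chosen below.

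Two seeds of the same colour may disturb each other. Even then, at most one trigger of each group acts, so a seed never produces more events than its schedule allows. Until Section 5.4 we consider one undisturbed seed.

**Schedule.** For an integer $M$, let $N=2^M$. Let $K$ and $D$ be the smallest powers of two with $K\ge2M$ and $D\ge500\sqrt M$. Take the largest $M$ with $400KN\le n$. Then $n<1600KN$, the number $M$ has order $\log n$, and $D<K$ for large $n$.

---

**Algorithm 1** Schedule of one seed.

**Given:** A seed event.

1. The seed creates $N$ agents of weight $K$, called *sites*. Site $i\in\{0,\dots,N-1\}$ takes $128KN$ equal steps to its *home*, which lies $128Ki$ after the position of the seed.
2. The sites perform a pass (Algorithm 2) that ends in layer $1-K$.
3. Each site reads the source (Algorithm 3). It obtains $K/D$ blocks of $D$ entries, each entry being 0, 1 or blank. Each block belongs to a planned position, its *station*.
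4. The sites take zero steps until they begin a second pass, which ends in layer $n-1-K$.
5. For each block, its site creates a *writer* of weight $D$, which carries the block to its station in $K$ equal steps.
6. In layer $n-1$, each writer whose block is positive (Section 5.3) aims one $B$ event at its own position.

---

A pass takes fewer than $384KN$ layers, and reading ends in layer $2K-1$. The schedule therefore fits, and it has at most $3n$ layers in total. The *error* of a site is its position minus its home. Errors of other agents are measured from their planned positions in the same way.

### 5.2 Keeping time

A pass averages the errors of all sites, starting with the longest distances. The order matters. A long exchange creates much noise, and the later exchanges spread that noise over many sites.

---

**Algorithm 2** Pass.

**Given:** The $N$ sites. For $s=M-1,\dots,0$, put $\Delta=128K2^s$ and run the following stage for $3\Delta$ layers, for all $i$ in parallel.

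1. Let $i'$ differ from $i$ only in binary digit $s$. Site $i'$ creates a *messenger* of weight $K$. Its planned path starts at the home of $i'$ and takes $2\Delta$ unit steps towards and past the home of $i$. The messenger takes these steps and then disappears.
2. When site $i$ first sees this messenger, it computes the messenger's error minus its own. This difference $\delta$ is determined by their relative position and the layer number.
3. Site $i$ moves by $\delta/2$. It takes the fractional part at once, stores the integer part, and works that off in unit steps. Its other steps are zero.

---

Since $|\delta|\le\Delta+2v$, there is enough time for step 3.

For the analysis we define an *ideal run*. In it, no site or messenger is lost. A site that has not seen its messenger after $2\Delta$ steps is moved by $\delta/2$ nevertheless, with $\delta$ evaluated at that step. We also extend the paths of all other agents beyond their loss, using independent noise terms.

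We say that $X$ has *proxy* $\sigma^2$ if $Ee^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$. This implies
$$EX^2\le\sigma^2,\qquad P(|X|\ge y)\le2e^{-y^2/(2\sigma^2)} .$$
The noise term of an agent of weight $m$ has proxy $1/m$. Conditional proxies add along martingales. An average of arbitrarily dependent variables with a common proxy retains that proxy, by convexity.

**Lemma 3.** *Let $V=400M$. For large $n$, every site error in the ideal run has proxy $V$ after the first pass and $2V$ after the second. The actual run agrees with the ideal run with probability $1-o(1)$.*

*Proof.* Stage $s$ replaces the errors $e_i$ by
$$\tfrac12(e_i+e_{i'})+\zeta_i .$$
Here $\zeta_i$ is half the sum of the noise terms of the site and its messenger up to the sighting, plus the later noise terms of the site. These coefficients are predictable, and their squares sum to at most one in each layer. Different $i$ use different noise terms. Given the past, the $\zeta_i$ are therefore independent with proxy $3\Delta/K=384\cdot2^s$.

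At the start of a pass, write $e_i=e_i'+e_i''$. For the first pass $e_i'=0$, and for the second $e_i'$ is the error after the first pass. The $e_i''$ are independent of each other and of the $e_i'$. They have proxy $1600N$, since each collects the noise of at most $1600KN$ layers.

Just before stage $s$, the $e_i''$ have been averaged over $2^{M-1-s}$ sites. The noise from a stage $s'>s$ has been averaged over $2^{s'-1-s}$ sites. If the $e_i'$ have proxy $V'$, then each error has proxy
$$V'+2^{s+1}(1600+384M)\le V'+2^{s+1}V. \tag{2}$$
The case $s=-1$ is the end of the pass, which proves the first claim.

The offset between a site and its messenger changes by at most 3 per layer before a sighting. A sighting is thus certain if the difference of their uncorrected errors is below $\Delta$ in absolute value at steps $0$ and $2\Delta$, since the offset then changes sign. By (2), each of these two differences has proxy
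$$2^{s+4}V+4\Delta/K\le7000M2^s .$$
Each reaches $\Delta$ in absolute value with probability at most $2e^{-K^2/M}\le2e^{-4M}$. There are $4NM$ such conditions in total. Some site or messenger is lost with probability at most $6nNe^{-K}$. Both contributions tend to zero. ∎

### 5.3 Reading the source

The sites are a distance of order $K$ apart, but a fixed fraction of the source has to be read. Each site therefore sends out a binary tree of *helpers*. The numerous helpers near the leaves have small weights and short lives.

Put $S_0=0$ and
$$g_j=10\cdot2^{3j/4},\qquad S_j=2S_{j-1}+g_j,\qquad a_j=S_{j-1}+g_j .$$
Then $S_j=10\cdot2^j\sum_{i=1}^j2^{-i/4}$ and $a_j\ge S_j/2$. Hence
$$4\cdot2^j<a_j\le S_j\le53\cdot2^j\qquad(j\ge1). \tag{3}$$

---

**Algorithm 3** Reading.

**Given:** A site, which serves as the helper of level $\log_2K$. A helper of a lower level $j$ has weight $j+8$. All steps not mentioned are zero.

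1. In layer $1-2^j$, each helper of level $j\ge1$ creates two helpers of level $j-1$. They move by $-a_j$ and $+a_j$ in $2^{j-1}$ equal steps.
2. In layer $0$, each helper of level $0$, called a *leaf*, records one entry. The entry is blank if it sees another leaf of the same site within distance 5. Otherwise it indicates whether an $A$ occurred in the time unit before its trigger.
3. From layer $2^j-1$ on, each helper of level $j-1$ walks back in steps of size $v$. Its parent copies its list of entries on seeing it, at the latest in layer $2^{j+1}-2$. The child then disappears. Entries that are not received are blank.

---

The stations are the planned positions at which the helpers of level $\log_2D$ split. The block of a station consists of the entries of the $D$ leaves below it. By (3), all steps of helpers and writers are at most $v$. The stations of a seed are at least $D$ apart, including those of different sites.

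**Lemma 4.** *The non-blank entries of a block refer to disjoint unit intervals. In the ideal run, a given block has at least $D/2$ non-blank entries with probability at least $0.96$.*

*Proof.* Two leaves with non-blank entries are more than 5 apart. Their triggers are then more than 1 apart, which proves the first claim.

When a child of level $j-1$ starts to walk back, its offset from its parent differs from the planned $\pm a_j$ by less than $4\cdot2^j$. By (3), it is on the planned side, at distance at most $57\cdot2^j$. It has at least $2^{j-1}$ steps, each of which changes the offset by between 118 and 122. Hence the list is handed over unless one of the two is lost.

A helper of level $j$ lives for at most $6\cdot2^j$ layers. The probability of a loss on the path from a given leaf to its site is at most
$$\sum_{j\ge0}6\cdot2^je^{-j-8}<0.01 .$$

Consider next the ancestor of level $j$ of this leaf. Relative to the point where that ancestor splits, its two subtrees have planned leaf positions at most $-g_j$ and at least $g_j$. Two leaves from different subtrees can come within distance 5 only if one of the $2^j$ leaves deviates by at least $g_j/2$. Each deviation has proxy $2^j$. Over all ancestors, this has probability at most
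$$\sum_{j\ge1}2^{j+1}\exp\big(-12.5\cdot2^{j/2}\big)<0.01 .$$
Each entry is thus blank with probability at most $0.02$. Markov's inequality completes the proof. ∎

Let $p=1-e^{-\lambda}$. A block with $D'\ge1$ non-blank entries is *positive* if its number of ones exceeds a fixed mode of the binomial distribution $\operatorname{Bin}(D'-1,p)$. An entirely blank block is not positive.

The motion and the losses of the agents do not depend on $A$. Given them, the non-blank entries are independent Bernoulli($p$) variables. Adding an $A$ event in one of their intervals turns the block from non-positive to positive with probability
$$(1-p)\max_bP\big(\operatorname{Bin}(D'-1,p)=b\big)\ge c/\sqrt D, \tag{4}$$
where the inequality follows from Chebyshev's inequality.

### 5.4 Rate and dependence

*Proof of Theorem 2.* The helpers of a site have total weight at most $\sum_{j\ge0}K2^{-j}(j+8)=18K$. Its writers have total weight $K$. Hence a seed causes at most $CNK$ events in any layer. We take $\mu=c_0/(NK)$, with $c_0>0$ small enough to meet the rate condition. Then $\mu n$ is bounded above and below by positive constants.

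A state consists of a flag, a counter of size $O(n)$ and a list with at most $3^K$ values. The number of types is therefore polynomial in $n$.

Let $H$ indicate that some $B$ event has its position in $(0,D]$. By the range condition, only seeds with positions in $[-Cn,Cn]$ can affect $H$. Call these seeds *relevant*. Two relevant seeds share a colour with probability $O(1/n)$.

We couple the runs with and without an additional $A$ event by using the same seeds, jitters and failures for the same agents. Unless two relevant seeds share a colour, the additional event can only change entries from 0 to 1. It then cannot decrease $H$.

Let $\mathcal G$ be the event that all of the following hold.

1. There is exactly one relevant seed, and one of its stations lies in $[D/3,2D/3]$.
2. The run of this seed is ideal, and the block of that station has at least $D/2$ non-blank entries.
3. The helper of that station splits within $D/3$ of it, and the $B$ event of its writer would fall within $D/3$ of it.
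4. The $B$ events of all other writers would fall outside $(0,D]$.
5. The writer of that station is not lost, and its final trial would succeed.

The event $\mathcal G$ is independent of $A$. We show that $P(\mathcal G)\ge c$.

The seed positions that put a station in $[D/3,2D/3]$ form $NK/D$ disjoint intervals of length $D/3$. Condition 1 thus has probability
$$\tfrac13\mu NK\,e^{-2Cn\mu}\ge c .$$
Given condition 1, Lemmas 3 and 4 show that condition 2 fails with probability at most $0.04+o(1)$.

In the ideal run, each error in conditions 3 and 4 has second moment at most $2V+K+1\le805M$. The $j$th other station on either side is at distance at least $jD/3$ from $(0,D]$. By Chebyshev's inequality, condition 3 or 4 fails with probability at most
$$\Big(2+2\sum_{j\ge1}j^{-2}\Big)\frac{9\cdot805M}{D^2}<0.16 .$$
The writer is lost with probability at most $Ke^{-D}=o(1)$. Its final trial succeeds independently with probability $1-q$. This proves $P(\mathcal G)\ge c$.

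On $\mathcal G$, we have $H=1$ exactly when the block of the chosen station is positive. The unit intervals of its non-blank entries have total length at least $D/2$. By (3) and condition 3, they lie in $[-60D,60D]$. Integrating (4) over the time of the additional event gives
$$\int_{-60D}^{60D}\varphi(a)\,da\ \ge\ P(\mathcal G)\,\frac D2\,\frac c{\sqrt D}-O(D/n)\ \ge\ c\sqrt D .$$
Hence some $a$ satisfies
$$\varphi(a)\ge c/\sqrt D\ge c(\log n)^{-1/4}.$$
By stationarity, $\varphi(a)$ is the difference in the definition of $\operatorname{dep}(A,B)$ for $\ell=5vn-a$ and $x=D$. ∎

## 6 Conclusions

For layered CEMs with bounded range, Fisher information and event rate, the dependence between a Poisson source and a type $n$ steps away is $O((\log n)^{-1/4})$. Neither a lag nor a different bounded statistic of a fixed-length window avoids this decay. When $Jw^2$ exceeds an absolute constant, the order is exact. This remains so at the failure probability $0.2$ used in [1], and at any other fixed failure probability below one.

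The construction is asymptotic and has large constants. It uses a lag proportional to $n$ and preparatory layers before the source. Its number of types and its number of causes per mechanism grow polynomially. We have not determined the best order when each layer has a bounded number of types.

## References

1. Lemeire, J., Meganck, S., Zimmermann, A., Dhollander, T.: Detecting marginal and conditional independencies between events and learning their causal structure. In: ECSQARU (2013)
2. Evans, W.S., Schulman, L.J.: Signal propagation and noisy circuits. IEEE Trans. Inf. Theory **45** (1999)
3. Makur, A., Mossel, E., Polyanskiy, Y.: Broadcasting on two-dimensional regular grids. IEEE Trans. Inf. Theory **68** (2022)
4. Polyanskiy, Y., Wu, Y.: Dissipation of information in channels with input constraints. IEEE Trans. Inf. Theory **62** (2016)
5. Hoffmann, M., Trabs, M.: Dispersal density estimation across scales. arXiv:2108.05279
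6. Jiao, S., Wu, Y., Xu, J.: The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619
7. Mossel, E., Sridhar, A.: Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717
8. Mermin, N.D., Wagner, H.: Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. Phys. Rev. Lett. **17** (1966)
9. Pfister, C.E.: On the symmetry of the Gibbs states in two dimensional lattice systems. Commun. Math. Phys. **79** (1981)
10. Karp, R.M., Elson, J., Papadimitriou, C.H., Shenker, S.: Global synchronization in sensornets. In: LATIN (2004)
11. von Neumann, J.: Probabilistic logics and the synthesis of reliable organisms from unreliable components. In: Automata Studies. Princeton University Press (1956)
12. Diesmann, M., Gewaltig, M.O., Aertsen, A.: Stable propagation of synchronous spiking in cortical neural networks. Nature **402** (1999)
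13. Hu, A., Servetto, S.D.: On the scalability of cooperative time synchronization in pulse-connected networks. IEEE Trans. Inf. Theory **52** (2006)
14. Cybenko, G.: Dynamic load balancing for distributed memory multiprocessors. J. Parallel Distrib. Comput. **7** (1989)
15. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
16. Stam, A.J.: Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control **2** (1959)
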